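# Approximate Parameter Tuning under Improbable Evidence in Well-Conditioned Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a Bayesian network so that a posterior probability reaches a prescribed value is NP$^{PP}$-hard. We study the approximate problem in which any number of parameters, all bounded away from zero, move over a convex set within Euclidean distance $r$ of their assessed values. Its complexity is governed by a condition number $\kappa$: a bound, over a range surrounding that set, on the ratio of the Kullback-Leibler divergence of two posteriors to the squared distance of their parameters. Given a sampler for the posteriors, we find a global optimum to within $\varepsilon$ in randomized time $2^{\tilde O(\sigma^2/\varepsilon^2)}$ times a polynomial, where $\sigma=\max\{1,(\kappa+1)r^2\}$. Neither the number of parameters nor the probability of the evidence appears in the exponent. The method also handles many queries simultaneously. Under the randomized Satisfiability Hypothesis the exponent cannot be lowered to $(\sigma^2/\varepsilon^2)^{1-c}$ for any $c>0$. Without a bound on $\kappa$, the problem is NP-hard for every fixed $r>0$, even when sampling is easy.

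## 1 Introduction

The parameters of a Bayesian network are rarely known exactly. Sensitivity analysis asks what can happen to the posterior probabilities of the network when the parameters are slightly wrong. Parameter tuning asks for a slight change that gives these probabilities desired values. In both tasks one would like to vary all doubtful parameters together, and to condition on realistic cases. A case with many observations typically has an exponentially small probability.

Kwisthout and Van der Gaag [14] asked whether the methods for a few parameters extend to this setting. They proved that exact tuning is NP$^{PP}$-hard, and NP-hard on polytrees, and they advised restricting attention to few parameters in networks with tractable inference. Their reductions, however, move the parameters across the whole unit interval. Hardness of their distance-bounded variants is obtained by making the bound infinite. These results therefore leave open what it costs to analyze small changes approximately.

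In this paper we answer that question for tunable parameters that are bounded away from zero. The answer involves two of the measures of change used in [14]: the Euclidean distance between parameter settings, and the Kullback-Leibler divergence between distributions. Suppose that, throughout a range surrounding the permitted settings, the divergence between two posteriors is at most $\kappa$ times the squared distance between their parameters. Let the permitted settings form a convex set within distance $r$ of the assessed setting, and put $\sigma=\max\{1,(\kappa+1)r^2\}$. We prove the following.

- Given a posterior sampler, tuning to within $\varepsilon$ of the global optimum takes $2^{\tilde O(\sigma^2/\varepsilon^2)}$ times polynomially many steps. Here $\tilde O$ hides factors logarithmic in $\sigma/\varepsilon$, and the margin by which the permitted settings avoid zero and the boundary of the range is fixed.
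- For $k$ queries, each with its own evidence, we compute a list of $2^{\tilde O(\sigma(\sigma+\log k)/\varepsilon^2)}$ settings that exhibits every attainable combination of answers to within $\varepsilon$.
- The bound on $\kappa$ and the sampler are both available in bounded-degree networks on which Gibbs sampling has linear relaxation time throughout the range. The treewidth and the probability of the evidence are then unrestricted.
- Under the randomized Satisfiability Hypothesis, the powers of $\kappa$, $r$ and $1/\varepsilon$ in the exponent are all optimal.

The main step is a reduction that removes the evidence. We use a Markov chain that converges to the tuned posterior, but that sees the tuned parameters only through independent draws from them. When it starts from the assessed posterior, about $\kappa$ draws per conditional distribution suffice, up to a logarithmic factor, however large the network is. The posterior thereby becomes an ordinary expectation under a product distribution of small divergence. We optimize such expectations by a greedy procedure with a random starting point.

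Section 2 introduces the setting and discusses earlier work, and Section 3 collects the tools. The problems are defined in Section 4 and solved in Section 5. Section 6 treats two classes of networks for which no sampler has to be supplied. The lower bounds follow in Section 7, and Section 8 concludes.

## 2 Sensitivity analysis and tuning

We consider a Bayesian network over discrete variables $\mathbf V$, with rational conditional probability tables (CPTs). A *row* is the distribution of one variable given one configuration of its parents. It is *active* in a configuration of $\mathbf V$ if the parents take that configuration. Rows $1,\dots,m$ are tunable, and row $i$ is a distribution on a finite set $\Omega_i$. Values whose probability is fixed at zero are left out of $\Omega_i$. The other rows are arbitrary and may be deterministic.

A *setting* $x=(x_1,\dots,x_m)$ assigns a distribution to each tunable row. We write $\Delta$ for the set of all settings, $p$ for the assessed setting, and $\Pr_x$ for the distribution of the network under $x$. The Euclidean distance is given by
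$$D_E(x,x')^2=\sum_i\sum_{b\in\Omega_i}\big(x_i(b)-x'_i(b)\big)^2 .$$
The Kullback-Leibler divergence is $D(\alpha\|\beta)=\sum_b\alpha(b)\ln(\alpha(b)/\beta(b))$. We identify a setting with the product distribution that it defines on $\Omega=\prod_i\Omega_i$, so that $D(x\|x')=\sum_iD(x_i\|x'_i)$.

Fix a margin $\delta>0$ and lower bounds $\ell_i(b)\ge\delta$. The *range* is
$$\mathcal R=\{x\in\Delta: x_i(b)\ge \ell_i(b)\text{ for all }i,b\}.$$
For binary variables this amounts to an interval for each parameter. A setting is *interior* if $x_i(b)\ge\ell_i(b)+\delta$ for all $i,b$.

Let $\mathbf e$ be evidence with $\Pr_p(\mathbf e)>0$, so that $\mathbf e$ has positive probability throughout $\mathcal R$. The network has *condition number at most $\kappa$* for $\mathbf e$ if
$$D\big(\Pr\nolimits_x(\mathbf V\mid \mathbf e)\,\big\|\,\Pr\nolimits_{x'}(\mathbf V\mid\mathbf e)\big)\le\kappa\,D_E(x,x')^2\qquad\text{for all }x,x'\in\mathcal R. \tag{1}$$
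Without evidence, the chain rule shows that $\kappa=1/\delta$ will do. Conditioning can amplify a change in the parameters, and $\kappa$ measures by how much.

Several algorithms for tuning multiple parameters are known. The cost of the method of Chan and Darwiche [8] grows with the product of the sizes of the CPTs involved. Salmani and Katoen [20] search for a nearby setting by partitioning the parameter space, and report experiments with up to eight parameters. For the related problem of inference in credal networks, Mauá, De Campos and Zaffalon [16] give an approximation scheme when both the treewidth and the cardinalities are bounded.

Outside this field, the closest result that we know is by Bernasconi, Castiglioni, Celli and Farina [5]. For $k$ polynomials of fixed degree that are bounded on the $n$-dimensional simplex, they cover the joint range over a convex subset with $n^{O(\log(kn)/\varepsilon^2)}$ points. Their work extends sampling methods for dense constraint problems [4] and free games [2]. These results do not apply to posteriors, which are quotients of polynomials of unbounded degree and may have exponentially small denominators.

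## 3 Complexity theory and information theory

Our algorithms are randomized and may draw from explicitly given rational distributions. Our quantitative lower bound assumes the randomized form of the *Satisfiability Hypothesis* of Stearns and Hunt [21]: for no $c>0$ does a bounded-error algorithm decide CNF formulas of length $n$ in time $O(2^{n^{1-c}})$. This hypothesis is consistent with the recent refutations of the Exponential Time Hypothesis; see [17].

By Dinur's PCP theorem [11], the hypothesis implies the same lower bound, in terms of the number of clauses, for distinguishing satisfiable 3-CNF formulas from those in which a fixed fraction of the clauses must be violated [17, Corollary 5.1 and Theorem 7.1]. The standard reduction with one vertex per occurrence of a literal, followed by padding with isolated vertices, transfers the bound to the following problem, for some rational constant $\gamma_0>0$.

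GAP INDEPENDENT SET
**Instance:** A graph on $N$ vertices, where $N$ is a power of 4, and an integer $a_0$.
**Question:** Is the independence number at least $a_0$, or at most $a_0-\gamma_0N$?

Under the hypothesis, this problem has no bounded-error algorithm with running time $2^{O(N^{1-c})}$ for any $c>0$.

We use the chain rule and the data processing inequality for $D$, and three further standard facts. Write $\mathrm{TV}$ for total variation distance, put $\operatorname{osc}(g)=\max g-\min g$, and let $\beta^g$ be the distribution proportional to $\beta e^g$. Then
$$\|\alpha-\beta\|_2^2\le 2\,\mathrm{TV}(\alpha,\beta)^2\le D(\alpha\|\beta)\le\sum_b\frac{(\alpha(b)-\beta(b))^2}{\beta(b)}, \tag{2}$$
$$\mathbb E_\alpha g\le D(\alpha\|\beta)+\ln\mathbb E_\beta e^g, \tag{3}$$
$$D(\beta\|\beta^g)=\ln\mathbb E_\beta e^g-\mathbb E_\beta g\le\operatorname{osc}(g)^2/8. \tag{4}$$
The middle inequality of (2) is Pinsker's, (3) is the variational inequality for divergence, and the bound in (4) is Hoeffding's lemma [13].

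## 4 Problem definitions

Our basic problem asks for everything that can happen to a collection of queries.

JOINT SENSITIVITY ANALYSIS
**Instance:** A network with a range $\mathcal R$, a margin $\delta$ and an interior assessed setting $p$; queries $G_j(x)=\Pr_x(c_j\mid\mathbf e_j)$ for $j=1,\dots,k$; a number $\kappa$ satisfying (1) for every $\mathbf e_j$; a nonempty compact convex set $K$ of interior settings, all within distance $r$ of $p$; and $\varepsilon\in(0,1)$.
**Output:** An *$\varepsilon$-cover*, that is, a list of settings in $K$ such that for every $x^*\in K$ some listed $x$ has $|G_j(x)-G_j(x^*)|\le\varepsilon$ for all $j$.

APPROXIMATE PARAMETER TUNING
**Instance:** As above with $k=1$, and a threshold $q$.
**Question:** Is $\max_{x\in K}G_1(x)$ at least $q$, or less than $q-\varepsilon$? In between, either answer is allowed.

APPROXIMATE MINIMAL TUNING
**Instance:** As in the first problem, with intervals $I_1,\dots,I_k$. Here $K$ is the intersection of the ball of radius $r$ around $p$ with a rational polytope of interior settings that contains $p$.
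**Output:** Suppose that some $x^*\in K$ has $G_j(x^*)\in I_j$ for all $j$. Return an $x\in K$ that is at least as close to $p$ as every such $x^*$, and for which each $G_j(x)$ is within $\varepsilon$ of $I_j$.

We write $n$ for the size of the instance. We assume that a rational point of $K$ minimizing a given linear function to within $\zeta$ can be found in time polynomial in the input and $1/\zeta$. This holds for polytopes. It also holds for their intersections with Euclidean balls, by convex quadratic programming and bisection. Intervals, proportional covariation and equalities between parameters of different CPTs are all linear restrictions, so they are permitted.

A *posterior sampler* takes a rational $z\in\mathcal R$, an index $j$ and an accuracy $\zeta$. It returns a configuration whose distribution is within total variation $\zeta$ of $\Pr_z(\mathbf V\mid\mathbf e_j)$. We only request inverse-polynomial accuracies. In networks of bounded treewidth, a junction tree provides a polynomial-time sampler. Some assumption of this kind is needed, since the case $r=0$ is approximate inference, which is NP-hard in general [10].

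## 5 Approximation results

We first develop an optimization procedure for expectations under product distributions. We then show how to express posteriors as such expectations, and combine the two.

### 5.1 Product distributions

In this subsection $p\in\Delta$ is arbitrary, and $K\subseteq\Delta$ is any nonempty compact convex set that admits linear optimization and has $D(x\|p)\le s$ for all $x\in K$. Let $f_1,\dots,f_k:\Omega\to[0,1]$ and $F_j(x)=\mathbb E_{\omega\sim x}f_j(\omega)$. We access $f_j$ through *evaluations*, which return a random bit whose mean is $f_j(\omega)$ up to a requested inverse-polynomial error.

Such a function $F$ is affine in each row separately. Let $\partial_iF(z)(b)$ be its value when $z_i$ is replaced by the point mass at $b$. This number lies in $[0,1]$ and does not depend on $z_i$. The derivative of $F$ at $z$ in a direction $v-y$ is $\sum_i\langle\partial_iF(z),v_i-y_i\rangle$. Under $\omega\sim z$, the functions $\partial_iF(z)(\omega_i)-F(z)$ are projections of $f-F(z)$ onto mutually orthogonal subspaces. Hence
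$$\sum_i\operatorname{Var}_{z_i}\big(\partial_iF(z)\big)\le\operatorname{Var}_z(f)\le\tfrac14. \tag{5}$$

Put $S=s+\ln 2k$, and let $t$ be the least multiple of 4 with $t\ge2^{17}S/\varepsilon^2$. Put $\beta=\lceil4\ln(2k)/\varepsilon\rceil$ and $L=\lceil2(\beta+2)m^2/\varepsilon\rceil$. The procedure GREEDY is as follows.

1. Independently for each row $i$, let $y_i$ be the empirical distribution of $t$ draws from $p_i$. Put $z^0=y$, and define
$$\Psi(z)=\frac1\beta\ln\sum_j2\cosh\big(\beta(F_j(z)-F_j(y))\big).$$
2. For $l=0,\dots,L-1$, find $v^l\in K$ that minimizes, to within $\varepsilon/4$, the derivative of $\Psi$ at $z^l$ in the direction $v^l-y$. Put $z^{l+1}=z^l+(v^l-y)/L$.
3. Return $z^L$, which is the average of the $v^l$ and so lies in $K$.

The starting point is usually far outside $K$. The procedure gradually replaces it by points of $K$ while keeping the values $F_j$ nearly fixed. It combines the sampling idea of [4] with the continuous greedy method of [6]. The next lemma controls its error. The proof uses Hoeffding's averaging argument [13] and a random order of the rows, a device also used in [15].

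**Lemma 1.** *Fix $x^*,u\in\Delta$ and $a\in(0,1]$. Let each $y_i$ be the empirical distribution of $t$ draws from $x_i^*$, all draws being independent, and put*
$$Z(u,y)=\sum_i\big\langle\partial_iF((1-a)u+ay),\,y_i-x_i^*\big\rangle .$$
*Then $\mathbb E\,e^{\lambda Z(u,y)}\le e^{64\lambda^2/(at)}$ whenever $|\lambda|\le t/32$.*

*Proof.* Let $|\alpha|\le\frac12$. First take a function $g$ with values in $[0,1]$ and two independent draws $b,b'$ from one distribution. Put
$$\xi=\tfrac12(g(b)+g(b'))-\mathbb Eg,\qquad V=\tfrac14(g(b)-g(b'))^2.$$
Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\mathbb EV$. The variable $X=\alpha\xi-4\alpha^2V$ satisfies $X\le1$ and $X^2\le2\alpha^2\xi^2+2\alpha^2V$. Since $e^X\le1+X+X^2$, we get
$$\mathbb E\exp(\alpha\xi-4\alpha^2V)\le1. \tag{6}$$

Next take four draws per row. Let $A_i$ be the empirical distribution of the first two and $B_i$ that of the last two. Let $\pi$ be an independent uniform permutation of the rows. Let $X^h$ be the setting that equals $B$ on $\pi(1),\dots,\pi(h)$ and equals $A$ elsewhere. With $i=\pi(h)$, put
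$$g^h=\partial_iF((1-a)u+aX^h),\qquad\xi_h=\langle g^h,B_i-x_i^*\rangle,\qquad V_h=\operatorname{Var}_{B_i}(g^h).$$
All sums over $h$ below run over the $m'=\lceil m/2\rceil$ indices $h>m/2$. Each of these indices is at least $m'$.

Condition on $A$ and $\pi$, and reveal the rows of $B$ in the order $\pi$. The function $g^h$ is known before $B_{\pi(h)}$ is revealed. Repeated use of (6) gives
$$\mathbb E\exp\sum_h(\alpha\xi_h-4\alpha^2V_h)\le1.$$

Now condition on $A$ and $B$ instead, and reveal $\pi(m),\pi(m-1),\dots$ in turn. Before $\pi(h)$ is revealed, $X^h$ is known and $\pi(h)$ is uniform on the $h$ remaining rows. On these rows $z=(1-a)u+aX^h$ satisfies $z_i\ge aB_i$, so $\operatorname{Var}_{B_i}\le\operatorname{Var}_{z_i}/a$. By (5), the conditional mean of $V_h$ is at most $1/(4am')$. Since $e^{4\alpha^2V_h}\le1+8\alpha^2V_h$, it follows that
$$\mathbb E\exp\sum_h4\alpha^2V_h\le e^{2\alpha^2/a}.$$
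By the Cauchy-Schwarz inequality, the last two displays give $\mathbb E\exp(\frac\alpha2\sum_h\xi_h)\le e^{\alpha^2/a}$.

Finally, divide the $t$ draws of each row into $t/4$ groups of four. Let $Y$ be the sum of the resulting $t/4$ independent copies of $\sum_h\xi_h$. Given $y$, different rows remain independent, and $A_i$ and $B_i$ both have mean $y_i$. The variable $\xi_h$ is term number $\pi(h)$ of $Z(u,X^h)$, and each term is affine in each row. Therefore
$$\mathbb E[Y\mid y]=\frac{tm'}{4m}Z(u,y).$$
Choose $\alpha=8m\lambda/(m't)$, so that $|\alpha|\le16|\lambda|/t\le\frac12$. Jensen's inequality yields
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^{\alpha Y/2}\le e^{t\alpha^2/(4a)}\le e^{64\lambda^2/(at)}.\qquad\square$$

**Lemma 2.** GREEDY *can be run with a number of steps and evaluations polynomial in the input size, $k$, $s$ and $1/\varepsilon$. For every $x^*\in K$, its output $x$ satisfies $\max_j|F_j(x)-F_j(x^*)|\le\varepsilon$ with probability at least $\frac18e^{-2ts}$.*

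*Proof.* The derivative of $\Psi$ is a linear combination of the derivatives of the $F_j$, with coefficients whose absolute values sum to at most 1. The coefficients are Lipschitz functions of the values $F_j(z)$ and $F_j(y)$, with a polynomial Lipschitz constant. These values and the numbers $\partial_iF_j(z)(b)$ are expectations of $f_j$ under known product distributions. Estimating them to inverse-polynomial accuracy makes all choices in step 2 correct with probability at least $\frac12$, whatever $y$ is. We assume that this happens.

Let $Z_j$ be the quantity of Lemma 1 for $F_j$. Put $a_l=1-l/L$ and $R(a)=\max_j\sup_{u\in K}|Z_j(u,y)|$. By convexity, $z^l=(1-a_l)u+a_ly$ for some $u\in K$. Since $x^*$ is a candidate in step 2, the derivative of $\Psi$ in the direction $v^l-y$ is at most $R(a_l)+\varepsilon/4$. In that direction $|F_j'|\le m$ and $|F_j''|\le2m^2$, so $\Psi''\le(\beta+2)m^2$. Also, $\Psi(y)\le\varepsilon/4$ and $\Psi(z)\ge\max_j|F_j(z)-F_j(y)|$. Summing Taylor's formula over the $L$ steps gives
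$$\max_j|F_j(x)-F_j(x^*)|\le\tfrac34\varepsilon+\mathcal E(y),$$
where
$$\mathcal E(y)=\max_j|F_j(y)-F_j(x^*)|+\frac1L\sum_{l<L}R(a_l).$$

Suppose for the moment that the draws in step 1 come from $x^*$. As $Z_j$ is affine in each row of $u$, we have $Z_j(u,y)=\mathbb E_{\omega\sim u}Z_j(\omega,y)$, where $\omega$ is read as a setting of point masses. For $\lambda>0$, inequality (3) gives
$$\lambda R(a)\le s+\ln\sum_{j,\pm}\mathbb E_{\omega\sim p}\,e^{\pm\lambda Z_j(\omega,y)}.$$
Take expectations, and apply Jensen's inequality and Lemma 1 with $\lambda=\sqrt{atS}/8\le t/32$. We obtain
$$\mathbb ER(a)\le\frac S\lambda+\frac{64\lambda}{at}=16\sqrt{\frac S{at}}.$$

Let $\omega^h\in\Omega$ collect draw number $h$ of every row. Then $F_j(y)$ is the conditional mean of $\frac1t\sum_hf_j(\omega^h)$ given $y$. By (4) and Jensen's inequality, $\mathbb Ee^{\lambda(F_j(y)-F_j(x^*))}\le e^{\lambda^2/(8t)}$ for all $\lambda$. The first term of $\mathcal E$ therefore has mean at most $\sqrt{\ln(2k)/(2t)}$. Since $\frac1L\sum_la_l^{-1/2}\le2$, we find $\mathbb E\,\mathcal E\le33\sqrt{S/t}\le\varepsilon/8$. So $\mathcal E\le\varepsilon/4$ with probability at least $\frac12$.

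Let $P$ be the probability of this same event when the draws come from $p$. The divergence between the two laws of the draws is $tD(x^*\|p)\le ts$. Data processing gives $ts\ge\frac12\ln(1/P)-\ln2$, that is, $P\ge\frac14e^{-2ts}$. □

One could apply Lemma 2 to $\Pr_x(c,\mathbf e)$ and $\Pr_x(\mathbf e)$ and divide. That requires accuracy of order $\varepsilon\Pr_x(\mathbf e)$, so the time would typically be doubly exponential in the number of observations. The next construction avoids the division.

### 5.2 Removing the evidence

We return to the instances of Section 4 and fix evidence $\mathbf e$ satisfying (1). Put $\rho_i=1-\sum_b\ell_i(b)$, so that $\delta\le\rho_i\le1$. The equations
$$x_i=\ell_i+\rho_iw_i$$
define an affine bijection between settings $x\in\mathcal R$ and *weights* $w\in\Delta$. The weights of an interior setting are all at least $\delta$. We write $w^0$ for the weights of $p$.

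As is common for credal networks [7], we give each tunable row a hidden selector. The selectors $H_i\sim w_i$ are independent, and given $H_i=b$, row $i$ assigns probability $\ell_i(v)+\rho_i[v=b]$ to the value $v$. Each row occurs at most once in the factorization of the network, so $\mathbf V$ has distribution $\Pr_x$. Let $\nu_w$ be the distribution of $(H,\mathbf V)$ given $\mathbf e$. It has the form
$$\nu_w(h,\mathbf v)\propto\Lambda(h,\mathbf v)\prod_iw_i(h_i), \tag{7}$$
where $\Lambda$ does not depend on $w$.

Given $\mathbf V$, the selectors are independent. An inactive row has $H_i\sim w_i$. An active row whose variable has the value $v$ has $H_i=b$ with probability
$$w_i(b)\,\frac{\ell_i(v)+\rho_i[v=b]}{x_i(v)}\ \ge\ \delta\,w_i(b). \tag{8}$$
One call to the posterior sampler therefore suffices to draw from $\nu_w$, for any rational $w\in\Delta$.

Put $M=\lceil16(\kappa+1)/\delta^4\rceil$, and let $w$ be the weights of an interior setting. A round of the *pool chain* for $w$ has two steps.

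1. For each row $i$, draw $M-1$ independent *decoys* from $w_i$. Let the *pool* $y_i$ be the empirical distribution of these decoys together with $H_i$.
2. Draw a new state $(H,\mathbf V)$ from $\nu_y$.

This is the embedded hidden Markov model update of Neal, Beal and Roweis [18], applied to the selectors. What matters here is that $w$ enters only through the decoys.

Let $Q_i$ be the law of the empirical distribution of $M$ draws from $w_i$. By the multinomial formula, step 1 applies to $H_i$ the channel
$$W_i(y_i\mid b)=Q_i(y_i)\,\frac{y_i(b)}{w_i(b)}. \tag{9}$$
By (7) and (9), a state drawn from $\nu_w$ has conditional distribution $\nu_y$ given its pools $y$. Hence $\nu_w$ is stationary.

We show that the chain converges at a rate that does not depend on the number of rows. The argument combines the comparison with erasure channels of Polyanskiy and Wu [19] with the method of entropic independence [3, 9]. We give all the steps.

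**Lemma 3.** *Let $w\in\Delta$ and $\theta_i:\Omega_i\to\mathbb R$. Put $Y=\sum_i\theta_i(H_i)$ and $w'_i=w_i^{\theta_i}$. Then*
$$D(\nu_w\|\nu_{w'})=\ln\mathbb E_{\nu_w}e^Y-\mathbb E_{\nu_w}Y\le\frac{\kappa+1}8\sum_i\operatorname{osc}(\theta_i)^2.$$

*Proof.* By (7), $\nu_{w'}$ is proportional to $\nu_we^Y$, which gives the equality. Let $x,x'\in\mathcal R$ correspond to $w,w'$. By (2) and (4),
$$D_E(x,x')^2\le\sum_iD(w_i\|w_i')\le\tfrac18\sum_i\operatorname{osc}(\theta_i)^2.$$
By (1), the divergence between the two distributions of $\mathbf V$ is at most $\kappa$ times this amount. Given $\mathbf V$, the selectors are independent under both distributions. The conditional law of $H_i$ under $\nu_{w'}$ is proportional to $e^{\theta_i}$ times that under $\nu_w$. By (4), the conditional divergence is at most $\frac18\sum_i\operatorname{osc}(\theta_i)^2$. The chain rule completes the proof. □

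**Lemma 4.** *Let $w$ be the weights of an interior setting, and put $\lambda=4/(M\delta^2)$. For all distributions $\alpha,\beta$ on $\Omega_i$ with $\beta>0$,*
$$D(\alpha W_i\|\beta W_i)\le\lambda\,D(\alpha\|\beta).$$

*Proof.* We omit the index $i$. With $d=\alpha-\beta$, Taylor's formula gives
$$D(\alpha\|\beta)=\int_0^1(1-\tau)\sum_b\frac{d(b)^2}{(\beta+\tau d)(b)}\,\mathrm d\tau,$$
and likewise for the outputs of the channel. It thus suffices to prove, for every positive distribution $\gamma$, that
$$\sum_y\frac{(dW)(y)^2}{(\gamma W)(y)}\le\lambda\sum_b\frac{d(b)^2}{\gamma(b)}.$$

Put $\xi(b)=y(b)/w(b)\le1/\delta$ and $\bar\xi=\mathbb E_\gamma\xi$. By (9), the left side is $\mathbb E_Q[\langle d,\xi\rangle^2/\bar\xi]$. Since $d$ sums to zero, the Cauchy-Schwarz inequality gives
$$\langle d,\xi\rangle^2\le\operatorname{Var}_\gamma(\xi)\sum_b\frac{d(b)^2}{\gamma(b)}.$$
Let $X=\mathbb E_\gamma(\xi-1)^2$. The binomial variance formula gives $\mathbb E_QX\le1/(M\delta)$. If $\bar\xi\ge\frac12$, then $\operatorname{Var}_\gamma(\xi)/\bar\xi\le2X$. Otherwise $X\ge\frac14$, and $\operatorname{Var}_\gamma(\xi)/\bar\xi\le\max\xi\le4X/\delta$. The ratio is at most $4X/\delta$ in both cases, so its mean under $Q$ is at most $\lambda$. □

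**Lemma 5.** *Let $w$ be the weights of an interior setting. Each round of the pool chain at least halves the divergence $D(\cdot\|\nu_w)$ of the distribution of its state.*

*Proof.* Let $\mu$ be the current distribution of $H$, and let $\nu$ be its distribution under $\nu_w$, which has full support. Put $W=\bigotimes_iW_i$. By stationarity and data processing, it suffices to prove $D(\mu W\|\nu W)\le\frac12D(\mu\|\nu)$.

*Comparison with erasures.* Replace the channels $W_i$, one at a time, by the channel that reveals $H_i$ with probability $\lambda$ and otherwise outputs a blank. To analyze one replacement, apply the chain rule, conditioning on the outputs of all other channels. The new channel retains exactly a fraction $\lambda$ of the conditional divergence of $H_i$. By Lemma 4, $W_i$ retains at most this fraction. So no replacement decreases the divergence, and
$$D(\mu W\|\nu W)\le\phi(\lambda),\qquad\text{where }\phi(\tau)=\mathbb E_I\,D(\mu_I\|\nu_I).$$
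Here the set $I$ contains each row independently with probability $\tau$, and subscripts denote marginals.

*Revealing one more row.* Fix $I$ and a value $h$ of $H_I$ that has positive probability under $\mu$. Let $\mu^h,\nu^h$ be the conditional distributions. By (7), $\nu^h$ is obtained by replacing the weights of the rows in $I$ by point masses, so Lemma 3 applies to it.

For $i\notin I$, put $\tau_i=\mathrm{TV}(\mu_i^h,\nu_i^h)$. Let $\theta_i$ equal $4\tau_i/(\kappa+1)$ where $\mu_i^h>\nu_i^h$, and zero elsewhere. For $i\in I$, let $\theta_i=0$. Then (3) and Lemma 3 give
$$D(\mu^h\|\nu^h)\ge\sum_{i\notin I}\Big(\frac{4\tau_i^2}{\kappa+1}-\frac{2\tau_i^2}{\kappa+1}\Big)=\frac2{\kappa+1}\sum_{i\notin I}\tau_i^2.$$
By (8), $\nu_i^h\ge\delta^2$ for $i\notin I$. So (2) gives $D(\mu_i^h\|\nu_i^h)\le2\tau_i^2/\delta^2$, and hence
$$\sum_{i\notin I}D(\mu_i^h\|\nu_i^h)\le\frac{\kappa+1}{\delta^2}\,D(\mu^h\|\nu^h).$$

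*Integration.* Differentiating the polynomial $\phi$ and using the chain rule, we find
$$\phi'(\tau)=\frac1{1-\tau}\,\mathbb E_I\,\mathbb E_{h\sim\mu_I}\sum_{i\notin I}D(\mu_i^h\|\nu_i^h)\le\frac{\kappa+1}{(1-\tau)\delta^2}\,D(\mu\|\nu).$$
Now $\phi(0)=0$ and $\lambda\le\delta^2/(4(\kappa+1))\le\frac12$. Hence $\phi(\lambda)\le\frac12D(\mu\|\nu)$. □

### 5.3 The general problem

**Theorem 6.** *Put $\sigma=\max\{1,(\kappa+1)r^2\}$ and $s=\sigma\delta^{-6}\log_2(\sigma/(\delta\varepsilon)^2)$. Given a posterior sampler,* JOINT SENSITIVITY ANALYSIS *can be solved with probability at least $\frac23$ by a list of*
$$2^{O(s(s+\log2k)/\varepsilon^2)}$$
*settings. Each setting is computed with $\operatorname{poly}(n,\kappa,1/\delta,1/\varepsilon)$ steps and sampler calls.*

*Proof.* We may assume $r^2\le2m$, which bounds the squared diameter of $\Delta$. We construct a $6\varepsilon$-cover; replacing $\varepsilon$ by $\varepsilon/6$ then proves the theorem.

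Put $T=\lceil\log_2(\sigma/(\delta\varepsilon)^2)\rceil$. Let $\omega$ be an array that specifies a value for each of the $T(M-1)m$ decoys used in $T$ rounds. For query $j$, use the evidence $\mathbf e_j$, draw a state from $\nu_{w^0}$, and run $T$ rounds with the decoys $\omega$. Let $f_j(\omega)$ be the probability that $c_j$ holds in the final state. The function $f_j$ does not depend on the tuned setting, and an evaluation of it takes $T+1$ sampler calls.

For $x\in K$ with weights $w$, let $\hat x$ be the product distribution on arrays in which every decoy of row $i$ has law $w_i$. Then $F_j(\hat x)=\mathbb E_{\omega\sim\hat x}f_j(\omega)$ is the probability of $c_j$ after $T$ rounds of the pool chain for $w$, started from $\nu_{w^0}$.

The functions $\theta_i=\ln(w_i/w_i^0)$ satisfy $|\theta_i(b)|\le|x_i(b)-p_i(b)|/\delta$. Hence $\sum_i\operatorname{osc}(\theta_i)^2\le2r^2/\delta^2$, and Lemma 3 gives $D(\nu_{w^0}\|\nu_w)\le\sigma/(4\delta^2)$. By Lemma 5, the divergence after $T$ rounds is at most $\varepsilon^2/4$. By (2),
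$$|F_j(\hat x)-G_j(x)|\le\varepsilon/2\qquad\text{for all }x\in K\text{ and all }j. \tag{10}$$

The map $x\mapsto\hat x$ is affine and injective. Its image $\hat K$ is thus convex, and linear optimization over $\hat K$ reduces to linear optimization over $K$. Moreover, by (2),
$$D(\hat x\|\hat p)=T(M-1)D(w\|w^0)\le T(M-1)\sum_{i,b}\frac{(x_i(b)-p_i(b))^2}{\rho_i\,(p_i(b)-\ell_i(b))}\le\frac{16\,T\sigma}{\delta^6}=O(s).$$

Run GREEDY on $\hat K$, $\hat p$ and $f_1,\dots,f_k$, and map its output back to a setting $x\in K$. By Lemma 2 and (10), there is a $P_0=2^{-O(s(s+\log2k)/\varepsilon^2)}$ such that, for each fixed $x^*\in K$,
$$\max_j|G_j(x)-G_j(x^*)|\le2\varepsilon\quad\text{with probability at least }P_0.$$

Take a maximal set of points $x^*\in K$ whose vectors $G(x^*)$ are pairwise more than $4\varepsilon$ apart in the maximum norm. The displayed events are disjoint for these points, so there are at most $1/P_0$ of them. In $\lceil P_0^{-1}\ln(3/P_0)\rceil$ independent runs, every one of these events occurs at least once, with probability at least $\frac23$. The outputs then form a $6\varepsilon$-cover. □

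Taking the union of several lists reduces the probability of failure exponentially. For fixed $\kappa$, $r$, $\delta$ and $\varepsilon$, the length of the list is polynomial in the number of queries and independent of the size of the network.

**Corollary 7.** *Given a posterior sampler,* APPROXIMATE PARAMETER TUNING *and* APPROXIMATE MINIMAL TUNING *can be solved with bounded error within the total time bound of Theorem 6.*

*Proof.* Put $\varepsilon'=\varepsilon/4$. The values $G_j$ at all listed settings can be estimated to within $\varepsilon'$ by sampling. For the first problem, compute an $\varepsilon'$-cover and compare the largest estimate with $q-2\varepsilon'$.

For the second problem, consider the radii up to $r$ that are multiples of $\varepsilon'/(\kappa+1)$, in increasing order from zero. For each radius, compute an $\varepsilon'$-cover of the part of $K$ within that radius. Return the first setting whose estimates are all within $3\varepsilon'$ of their intervals. Its true values are within $\varepsilon$ of the intervals.

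To bound its distance, take a closest feasible $x^*$ and move it toward $p$ until its distance is one of the radii. By (1) and (2), this changes each $G_j$ by at most $\varepsilon'$. The cover for that radius therefore contains a setting that passes the test. □

The same list gives additive approximations for other quantities considered in [14]. The tuning range of a query is $\max G_1-\min G_1$. The evidence variant asks for $\max(G_1-G_2)$, where the two queries differ in their evidence. For mode tuning we use one query per value of the output variable, and obtain the largest margin by which each value can exceed all others.

## 6 Restricted problem variants

We now give two classes of instances in which $\kappa$ can be bounded and the sampler can be implemented. Neither class restricts the treewidth.

Both bounds start from the same observation. For $x,x'\in\mathcal R$, put $\theta_i=\ln(x_i'/x_i)$ and $v=\sum_i\operatorname{osc}(\theta_i)^2$, so that $v\le2D_E(x,x')^2/\delta^2$. For $0\le\tau\le1$, let $x^\tau_i$ be proportional to $x_i^{1-\tau}(x_i')^\tau$. The normalizing sum is at most 1, so $x^\tau\in\mathcal R$.

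Generate the network by first drawing an independent *response* $R_i\sim x_i^\tau$ for each tunable row, and using that response if the row becomes active. The posteriors of $(R,\mathbf V)$ form an exponential family in $\tau$ with statistic $Y=\sum_i\theta_i(R_i)$. The divergence between its endpoints is $\int_0^1(1-\tau)\operatorname{Var}_\tau(Y\mid\mathbf e)\,\mathrm d\tau$. By data processing,
$$D\big(\Pr\nolimits_x(\mathbf V\mid\mathbf e)\,\|\,\Pr\nolimits_{x'}(\mathbf V\mid\mathbf e)\big)\le\tfrac12\max_\tau\operatorname{Var}_\tau(Y\mid\mathbf e). \tag{11}$$

### 6.1 Rapidly mixing posteriors

Let $\mathbf A$ consist of the evidence variables and their ancestors. We say that Gibbs sampling has *gap* $\gamma\in(0,1]$ if, under $\Pr_z(\cdot\mid\mathbf e)$ for every $z\in\mathcal R$, every function $g$ of $\mathbf A$ satisfies
$$\gamma\operatorname{Var}(g)\le\sum_{V\in\mathbf A}\mathbb E\operatorname{Var}(g\mid\mathbf A\setminus\{V\}). \tag{12}$$
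Equivalently, the random-scan Gibbs sampler on $\mathbf A$ has relaxation time at most $|\mathbf A|/\gamma$.

**Theorem 8.** *Suppose that, for each query, every variable of $\mathbf A$ has at most $d$ parents and at most $d$ children in $\mathbf A$, Gibbs sampling has gap $\gamma$, and a configuration of positive posterior probability is given. Then (1) holds with $\kappa=2(d+1)^2/(\gamma\delta^2)$. For fixed $d,\gamma,\delta,r$ and $\varepsilon$, the problems of Section 4 are solvable in randomized polynomial time.*

*Proof.* Fix $\tau$ and subtract from each $\theta_i$ its mean under $x_i^\tau$. This leaves the variance of $Y$ unchanged and ensures $|\theta_i|\le\operatorname{osc}(\theta_i)$. A configuration of $\mathbf A$ determines the responses of the active rows of $\mathbf A$. All other responses remain independent, with their prior laws. Hence $\operatorname{Var}(Y\mid\mathbf A)\le v/4$, and
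$$\mathbb E[Y\mid\mathbf A]=\sum_{U\in\mathbf A}g_U,$$
where $g_U$ depends only on $U$ and its parents, and $\sum_U\|g_U\|_\infty^2\le v$.

Each variable occurs in at most $d+1$ of these terms, and each term involves at most $d+1$ variables. By (12) and the Cauchy-Schwarz inequality, the posterior variance of the sum is at most $(d+1)^2v/\gamma$. Thus $\operatorname{Var}_\tau(Y\mid\mathbf e)\le2(d+1)^2v/\gamma$, and (11) gives the stated $\kappa$.

The Gibbs kernel has nonnegative spectrum, and the given configuration has probability at least $2^{-\operatorname{poly}}$ at every setting that we use. By (12), polynomially many Gibbs steps therefore give a sample of $\mathbf A$ of the required accuracy. Forward sampling supplies the remaining variables. Theorem 6 and Corollary 7 now apply. □

For a single query, the degree of the polynomial is independent of the fixed quantities. Condition (12) follows from Dobrushin's condition of weak dependence [22]. It holds, for example, in two-layer diagnostic networks of bounded degree with tunable priors and sufficiently weak links. All findings may be observed, the treewidth may be linear, and the network outside $\mathbf A$ may be arbitrary.

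### 6.2 Evidence of bounded improbability

**Theorem 9.** *Suppose that $\Pr_z(\mathbf e_j)\ge\eta$ for all $z\in\mathcal R$ and all $j$. Then (1) holds with $\kappa=(1+\ln(2/\eta))/(2\delta^2)$. For fixed $k,\delta,r$ and $\varepsilon$, the problems of Section 4 are solvable in arbitrary networks in randomized time $2^{\tilde O(\log^2(2/\eta))}\operatorname{poly}(n)$.*

*Proof.* Before conditioning, Hoeffding's inequality bounds the probability of $(Y-\mathbb EY)^2>u$ by $2e^{-2u/v}$. Therefore
$$\operatorname{Var}_\tau(Y\mid\mathbf e)\le\int_0^\infty\min\{1,\,2\eta^{-1}e^{-2u/v}\}\,\mathrm du=\frac v2\big(1+\ln(2/\eta)\big).$$
Inequality (11) gives $\kappa$. Rejection sampling gives a posterior sampler with overhead proportional to $1/\eta$. □

## 7 Hardness results

Both of our reductions use evidence to amplify a small change. A *group* consists of $g$ tunable roots with values $\pm1$ and uniform assessed priors, together with observed variables stating that consecutive roots are equal. Given this evidence, different groups are independent, and the log-odds of the common value of a group is the sum of the log-odds of its roots. If all its roots have prior mean $\mu$, the common value has posterior mean
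$$\tanh(g\operatorname{artanh}\mu). \tag{13}$$
Such a group contributes $g\mu^2/2$ to the squared distance from $p$.

Our networks consist of groups and an unobserved circuit, which may use fair coins. Posterior sampling thus takes polynomial time. We take $\ell_i(b)=\frac14$ and $\delta=\frac18$. On $[\frac14,\frac34]$ the log-odds function has slope at most $\frac{16}3$. By (4) and the Cauchy-Schwarz inequality, (1) holds with $\kappa=2g$.

**Theorem 10.** *For every fixed $r>0$,* APPROXIMATE PARAMETER TUNING *with unrestricted $\kappa$ is NP-hard, even if $\varepsilon=\frac12$, $\delta=\frac18$ and posterior sampling takes polynomial time.*

*Proof.* Given a formula with $N$ variables, use one group of size $g=N^4$ per variable, and let the output be the truth value of the formula. Let $K$ consist of all interior settings within distance $r$ of $p$. If the formula is unsatisfiable, the output is true with probability 0. Otherwise, give the roots means $\pm N^{-3}$ according to a satisfying assignment. The squared distance is $1/(2N)$, so this setting lies in $K$ for large $N$. By (13), the assignment has posterior probability at least $1-Ne^{-2N}\ge\frac23$. Take $q=\frac23$. □

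The second reduction gives the precise exponent. Its output statistic is Aaronson's forrelation [1]. Golowich [12] recently used a Hadamard-type encoding to obtain an $\varepsilon^{-2}$ lower bound for free games.

**Theorem 11.** *Assume the randomized Satisfiability Hypothesis, and let $c>0$. No bounded-error algorithm solves* APPROXIMATE PARAMETER TUNING *in time*
$$2^{O((\sigma^2/\varepsilon^2)^{1-c})}\operatorname{poly}(n,\kappa,1/\varepsilon),$$
*even if $\delta=\frac18$, $K$ is a polytope and posterior sampling takes polynomial time. This remains true under each of the following restrictions:*

1. *$r=1$ and $1/\varepsilon=O(\log^2n)$;*
2. *$\kappa=2$ and $1/\varepsilon=O(\log^2n)$;*
3. *$\kappa=2$ and $r=1$.*

*Proof.* Take an instance of GAP INDEPENDENT SET with $N$ large. Let $g$ be a power of 4 and $r$ a positive integer, with $gr^2\le\sqrt N$.

*The polytope.* Let $\Theta$ consist of all $\theta\in[0,1]^N$ with $\sum_u\theta_u=a_0$ and $\theta_u+\theta_{u'}\le1$ for every edge $uu'$. If $\Theta$ is empty, the instance is negative. In a positive instance, some $\theta\in\Theta$ has $\|\theta\|^2=a_0$. In general, the vertices with $\theta_u>\frac12$ are independent, and $2\theta_u^2-\theta_u\le[\theta_u>\frac12]$. In a negative instance, therefore, $\|\theta\|^2\le a_0-\gamma_0N/2$ throughout $\Theta$.

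Let $U$ be the orthogonal Hadamard matrix of order $N$, with entries $\pm N^{-1/2}$. For each of the $2N$ coordinates of $\vartheta=(\theta,U^{\mathsf T}\theta)$, create $J=N^6$ groups of size $g$. Give every root of coordinate $u$ the mean
$$\mu_u=r\vartheta_u/\sqrt{gJN}.$$
As $\theta$ ranges over $\Theta$, this defines a rational polytope $K$. Its settings have squared distance $r^2\|\theta\|^2/N\le r^2$ from $p$. They are interior, because $|\vartheta_u|\le\sqrt N$ implies $(g\mu_u)^2\le N^{-5}$.

*The output.* For each coordinate, add the common values of its groups and divide by $\sqrt J$. This gives vectors $Z,Z'\in\mathbb R^N$, one for each half of $\vartheta$. Put
$$X=Z^{\mathsf T}UZ'/\sqrt N.$$
Let $B$ be the least power of 2 with $B\ge2\ln^2N$. Let the output be true with probability $\frac12+X/(2B)$, truncated to $[0,1]$. This probability is dyadic, and a circuit of polynomial size with fair coins implements it.

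*The posterior.* Given the evidence, the $2N$ coordinates of $(Z,Z')$ are independent. By (13), coordinate $u$ has mean $\sqrt{gr^2/N}\,\vartheta_u(1+O(N^{-5}))$. Hence
$$\mathbb EX=gr^2N^{-3/2}\|\theta\|^2\,(1+O(N^{-5})),$$
which lies in $[0,2]$. The mean vectors $\bar Z,\bar Z'$ have norm at most $\sqrt N$. We have
$$\sqrt N\,(X-\mathbb EX)=\bar Z^{\mathsf T}U(Z'-\bar Z')+(Z-\bar Z)^{\mathsf T}UZ'.$$

By Hoeffding's inequality, a linear form in the centered coordinates with coefficient vector of norm at most 1 exceeds $\ln N$ in absolute value with probability at most $2e^{-(\ln N)^2/2}$. Applied to each coordinate of $Z'$, this gives $\|Z'\|\le\sqrt N(1+\ln N)$, except with probability $N^{-\omega(1)}$. We apply it also to the first term above, and to the second term conditionally on $Z'$. It follows that $|X|\le2+2\ln N+\ln^2N\le B$, except with probability $N^{-\omega(1)}$. As $|X|$ is always polynomially bounded, truncation has a negligible effect, and
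$$\Pr\nolimits_x(c\mid\mathbf e)=\frac12+\frac{gr^2\|\theta\|^2}{2BN^{3/2}}+O(N^{-5}).$$

*The gap.* Put
$$\varepsilon=\frac{\gamma_0gr^2}{8B\sqrt N},\qquad q=\frac12+\frac{gr^2a_0}{2BN^{3/2}}-\frac\varepsilon2.$$
The maximum over $K$ is at least $q$ in a positive instance and less than $q-\varepsilon$ in a negative one. Since $\sigma=(2g+1)r^2$, we have $\sigma^2/\varepsilon^2=O(N\log^4N)$. The algorithm in the statement would thus solve GAP INDEPENDENT SET in time $2^{O(N^{1-c'})}$ for some $c'>0$.

For the three restrictions, take respectively $r=1$ with $g$ maximal, $g=1$ with $r$ maximal, and $g=r=1$. □

## 8 Conclusion

Exact tuning is hard even in very simple networks [14]. For approximate tuning of parameters that are bounded away from zero, given a posterior sampler, we have shown that the cost is governed by $(\kappa+1)r^2$. This quantity bounds the divergence that the permitted changes can cause in the posterior. Once it is bounded, neither many parameters nor improbable evidence is an obstacle. The exponent is optimal up to subpolynomial factors under the randomized Satisfiability Hypothesis.

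The result is a classification of complexity. Its constants are large, and we do not claim that the algorithm is practical as it stands. Our lower bound says nothing about the dependence on $\delta$, which we have not optimized. It also uses linear constraints between rows, so tuning over a plain Euclidean ball may allow a smaller exponent. Finally, a bound on the distance between joint distributions is covered only when it defines a convex set meeting the conditions of Section 4.
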